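# A Short Convergence Proof for an Inertial Halpern-Type Method for Variational Inequalities on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Jin and Zhao proved that their inertial Halpern-type algorithm for variational inequalities on a finite-dimensional Hadamard manifold converges to the solution nearest to a prescribed point. We give a short, self-contained proof. As in their theorem, the vector field is continuous and pseudomonotone, a solution exists, the half-spaces built by the algorithm are convex, and the iteration does not stop. We keep their parameter conditions, except that no lower bound on the curvature, and no step restriction depending on it, is needed. The proof consists of one recursive inequality and one compactness argument, and requires no prior bound on the iterates.

**AMS subject classifications:** 47J20, 65K05, 90C33

**Key words:** Variational inequality, Hadamard manifold, pseudomonotone vector field, Halpern iteration, inertia.

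## 1. Introduction

The study of variational inequalities on Hadamard manifolds began with Németh [6]. Projection methods with a line search, developed in Euclidean spaces by Iusem and Svaiter [4] and by Solodov and Svaiter [9], have counterparts in this setting. Ferreira *et al.* [2] gave one for zeros of monotone vector fields, and Tang and Huang [10] gave one for pseudomonotone variational inequalities. Yao, Jin and Zhao [14] added an inertial step and an anchoring step of Halpern type [3], so that the iterates select the solution nearest to a given point.

Throughout, $\mathscr H$ is a finite-dimensional Hadamard manifold with distance $d$, and $C\subset\mathscr H$ is nonempty, closed and geodesically convex. A vector field $V$ is *pseudomonotone* if, for all $p,q\in\mathscr H$,

$$\langle V(p),\mathrm{Exp}_p^{-1}q\rangle\ge0\ \Longrightarrow\ \langle V(q),\mathrm{Exp}_q^{-1}p\rangle\le0. \tag{1.1}$$

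The variational inequality for $V$ and $C$ asks for a point of

$$\mathscr S:=\{p\in C\mid \langle V(p),\mathrm{Exp}_p^{-1}q\rangle\ge0\ \text{ for all } q\in C\}. \tag{1.2}$$

Suppose that $V$ is continuous and pseudomonotone, $\mathscr S\neq\emptyset$, the half-spaces generated by the algorithm are convex, and the curvature is bounded below. Under the parameter conditions recalled in Section 3, the main theorem of [14], Theorem 4.1, states that every infinite run converges to the point of $\mathscr S$ nearest to the anchor $u$. Its proof passes through six lemmas. It also draws on comparison triangles, two estimates involving the lower curvature bound, limits of parallel transports, and two lemmas on real sequences. We know of no other published proof.

In this paper, we prove the theorem, without the curvature bound, by following a single quantity. If $w_n$ is the inertial point, $v_n$ its projection onto the current half-space, and $a_n$ the weight of the anchor, set

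$$Q_n:=d^2(u,v_n)+\frac{d^2(w_n,v_n)}{a_n}.$$

This is the squared distance to the anchor plus a penalty on the residual. An upper bound on $Q_n$ along a subsequence both confines $v_n$ to a ball and forces the residual to zero. The resulting cluster points are solutions, so $\liminf Q_n\ge d^2(u,\mathscr S)$. This is exactly what the recursion for the error requires.

Several ingredients are known. The closest argument is that of Khatibzadeh and Mohebbi [5, Theorem 2.3], for Halpern iterations of strongly quasi-nonexpansive sequences in Hadamard spaces. We follow them in using inequality (2.4) below and comparing distances to $u$. Their theorem has no inertial term and assumes a demiclosedness property. Its proof first bounds the iterates and then invokes the subsequence lemma of Saejung and Yotkaew [7], and we need neither step. Dividing the residual by $a_n$ inside the recursion is a device that we recall from work on split feasibility problems in Hilbert spaces, such as Wang [12]. Lemma 4.1 is a form of the classical limiting argument for backtracking [2, 4, 9, 10], and the last step of our proof is the elementary argument behind Xu's lemma [13]. Our contribution is to combine these ideas so that the boundedness, inertia and curvature lemmas of [14] become unnecessary.

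Section 2 collects the geometric tools, and Section 3 states the algorithm. The convergence proof is in Section 4, and Section 5 contains closing comments.

## 2. Preliminaries

Closed balls of $\mathscr H$ are compact, and the maps $\mathrm{Exp}$ and $(p,q)\mapsto\mathrm{Exp}_p^{-1}q$ are smooth, with $\|\mathrm{Exp}_p^{-1}q\|=d(p,q)$. Beyond this, we quote only two standard facts.

**Proposition 2.1** (cf. Sakai [8, Chapter V, Proposition 4.5]). *For all $m,p,q\in\mathscr H$,*

$$d^2(p,q)\ge d^2(m,p)+d^2(m,q)-2\langle\mathrm{Exp}_m^{-1}p,\mathrm{Exp}_m^{-1}q\rangle. \tag{2.1}$$

**Proposition 2.2** (cf. Walter [11], Bridson & Haefliger [1, Proposition II.2.4]). *Let $K\subset\mathscr H$ be nonempty, closed and convex. Each $q\in\mathscr H$ has a unique nearest point $\Pi_Kq$ in $K$. The map $\Pi_K$ is nonexpansive, and*

$$\langle\mathrm{Exp}_{\Pi_Kq}^{-1}q,\mathrm{Exp}_{\Pi_Kq}^{-1}p\rangle\le0\quad\text{for all}\quad p\in K. \tag{2.2}$$

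We use two familiar consequences. Taking $m=\Pi_Kq$ in (2.1) and applying (2.2) gives

$$d^2(\Pi_Kq,p)\le d^2(q,p)-d^2(q,\Pi_Kq)\quad\text{for all}\quad p\in K. \tag{2.3}$$

Next, if $a\in[0,1]$ and $m=\mathrm{Exp}_u((1-a)\mathrm{Exp}_u^{-1}v)$, then for all $p\in\mathscr H$,

$$d^2(m,p)\le a\,d^2(u,p)+(1-a)\,d^2(v,p)-a(1-a)\,d^2(u,v). \tag{2.4}$$

To see this, add (2.1) for $q=u$ and $q=v$ with weights $a$ and $1-a$. The inner products cancel because $a\,\mathrm{Exp}_m^{-1}u+(1-a)\mathrm{Exp}_m^{-1}v=0$. Then substitute $d(m,u)=(1-a)d(u,v)$ and $d(m,v)=a\,d(u,v)$.

## 3. The Inertial Halpern-Type Algorithm

Let $V$ be continuous. For $w\in C$ and $t\in[0,1]$, define

$$\begin{aligned}
z(w)&:=\Pi_C\big(\mathrm{Exp}_w(-V(w))\big), & r(w)&:=d(w,z(w)),\\
\gamma_w(t)&:=\mathrm{Exp}_w\big(t\,\mathrm{Exp}_w^{-1}z(w)\big), & g(w,t)&:=-\langle V(\gamma_w(t)),\gamma_w'(t)\rangle .
\end{aligned}$$

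All four depend continuously on $(w,t)$, and $\gamma_w(t)\in C$. The parameters are subject to the following conditions:

**(A1)** $a_n\in(0,1)$, $a_n\to0$, $\sum_n a_n=\infty$, $\epsilon_n\ge0$ and $\epsilon_n/a_n\to0$.

**(A2)** $\tau_n\in(0,\infty]$, $\liminf_n\tau_n>0$, $\mu_n\ge0$ and $\mu_n\to0$.

In this notation, Algorithm 3.2 of [14] reads as follows.

---

**Algorithm 3.1** (Yao, Jin & Zhao [14])

1. Fix $u\in\mathscr H$, $x_{-1},x_0\in C$, $\theta\in[0,1)$ and $\eta,\delta\in(0,1)$. Start with $n=0$.

2. Take $\theta_n\in[0,\theta]$ with $\theta_n\,d(x_n,x_{n-1})\le\epsilon_n$, and put
$$w_n:=\Pi_C\big(\mathrm{Exp}_{x_n}(-\theta_n\mathrm{Exp}_{x_n}^{-1}x_{n-1})\big).$$

3. Stop if $r(w_n)=0$. Otherwise put $\widehat\eta_n:=\min\{\eta,\tau_n/r(w_n)\}$, and let $\eta_n$ be the largest of the numbers $\widehat\eta_n\eta^j$, $j=0,1,\ldots$, that satisfies
$$g(w_n,\eta_n)\ge\delta\,r^2(w_n)-\mu_n. \tag{3.1}$$

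4. Put
$$y_n:=\gamma_{w_n}(\eta_n),\qquad H_n:=\{x\in\mathscr H\mid\langle V(y_n),\mathrm{Exp}_{y_n}^{-1}x\rangle\le0\},\qquad v_n:=\Pi_{H_n}w_n,$$
$$x_{n+1}:=\Pi_C\big(\mathrm{Exp}_u((1-a_n)\mathrm{Exp}_u^{-1}v_n)\big).$$

5. Increase $n$ by one and return to step 2.

---

The next lemma explains step 3.

**Lemma 3.1.** *For every $w\in C$ we have $g(w,0)\ge r^2(w)$. If $r(w)=0$, then $w\in\mathscr S$.*

*Proof.* Put $q:=\mathrm{Exp}_w(-V(w))$ and $z:=\Pi_Cq=z(w)$. By (2.1) and then (2.3),

$$2g(w,0)=2\langle\mathrm{Exp}_w^{-1}q,\mathrm{Exp}_w^{-1}z\rangle\ge r^2(w)+d^2(q,w)-d^2(q,z)\ge2r^2(w).$$

If $z=w$, then (2.2) with $K=C$ is the inequality defining $\mathscr S$. $\square$

Since $g$ is continuous and $\delta<1$, the search in step 3 therefore ends after finitely many trials.

## 4. Convergence Analysis

The remaining hypotheses are those of [14]:

**(A3)** $V$ is continuous and pseudomonotone.

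**(A4)** Each of the closed sets $H_n$ is convex.

**(A5)** $\mathscr S$ is nonempty.

Conditions (A1)–(A5) are conditions (C2)–(C7) of [14] with the restriction $\tau_n\le1/(4\sqrt\kappa)$ deleted. Their condition (C1), that the curvature is at least $-\kappa$, is omitted, and their range $\delta\in(0,1/2)$ is enlarged to $(0,1)$. Thus Theorem 4.1 below contains [14, Theorem 4.1].

We first show that a common limit of $w_n$ and $v_n$ is a solution.

**Lemma 4.1.** *Assume (A1)–(A5), and suppose that Algorithm 3.1 does not stop. If $w_n\to x$ and $v_n\to x$ along a subsequence, then $x\in\mathscr S$.*

*Proof.* All limits are taken along the subsequence, which we refine so that $\eta_n\to t\in[0,\eta]$. We have $x\in C$, so by Lemma 3.1 it suffices to rule out $r(x)>0$.

Suppose that $r(x)>0$. The points $y_n$ tend to $y:=\gamma_x(t)$, and $\mathrm{Exp}_y^{-1}x=-t\gamma_x'(t)$. Passing to the limit in (3.1) and in the inequality expressing $v_n\in H_n$, we obtain

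$$g(x,t)\ge\delta\,r^2(x)>0,\qquad t\,g(x,t)=\langle V(y),\mathrm{Exp}_y^{-1}x\rangle\le0.$$

Hence $t=0$. On the other hand, $\widehat\eta_n$ stays away from zero, because $r(w_n)\to r(x)$ and $\liminf\tau_n>0$. So for large $n$ the trial value $\eta_n/\eta$ was rejected, that is,

$$g(w_n,\eta_n/\eta)<\delta\,r^2(w_n)-\mu_n.$$

In the limit, $g(x,0)\le\delta\,r^2(x)<r^2(x)$, contrary to Lemma 3.1. $\square$

**Theorem 4.1.** *Let $\mathscr H$ be a finite-dimensional Hadamard manifold. Assume (A1)–(A5), and suppose that Algorithm 3.1 does not stop. Then $\mathscr S$ has a unique point $\Pi_{\mathscr S}u$ nearest to $u$, and $x_n\to\Pi_{\mathscr S}u$.*

*Proof.* The set $\mathscr S$ is nonempty, and it is closed because $V$ is continuous. Let $p$ be any point of $\mathscr S$ nearest to $u$, and put

$$\rho:=d(u,p),\qquad D_n:=d^2(x_n,p),\qquad Q_n:=d^2(u,v_n)+\frac{d^2(w_n,v_n)}{a_n}.$$

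We show that $D_n\to0$. Since a sequence has only one limit, this also proves that $p$ is unique.

*Step 1: the recursion.* Since $y_n\in C$ and $p\in\mathscr S$, (1.1) gives $p\in H_n$. Use the nonexpansiveness of $\Pi_C$ together with (2.4), and then (2.3) with $K=H_n$:

$$\begin{aligned}
D_{n+1}&\le a_n\rho^2+(1-a_n)\,d^2(v_n,p)-a_n(1-a_n)\,d^2(u,v_n)\\
&\le(1-a_n)\,d^2(w_n,p)+a_n\big(\rho^2-(1-a_n)Q_n\big).
\end{aligned}$$

As $x_n\in C$, nonexpansiveness also gives $d(w_n,x_n)\le\theta_n\,d(x_n,x_{n-1})\le\epsilon_n$. By the triangle inequality and Young's inequality,

$$d^2(w_n,p)\le\Big(1+\frac{a_n}2\Big)D_n+\Big(1+\frac2{a_n}\Big)\epsilon_n^2 .$$

For $0<a<1$ we have $(1-a)(1+a/2)\le1-a/2$ and $(1-a)(1+2/a)\le2/a$. Therefore

$$D_{n+1}\le\Big(1-\frac{a_n}2\Big)D_n+a_nb_n,\qquad b_n:=\rho^2-(1-a_n)Q_n+2\Big(\frac{\epsilon_n}{a_n}\Big)^2. \tag{4.1}$$

*Step 2: $\liminf Q_n\ge\rho^2$.* Otherwise $Q_n\le c<\rho^2$ along a subsequence, for some constant $c$. Along it,

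$$d^2(u,v_n)\le c,\qquad d^2(w_n,v_n)\le c\,a_n\to0.$$

By compactness, along a further subsequence $v_n$ and $w_n$ converge to the same point $x$, and $d(u,x)<\rho$. Lemma 4.1 gives $x\in\mathscr S$, which contradicts the choice of $p$.

*Step 3: conclusion.* Step 2 and (A1) give $\limsup b_n\le0$. Given $\sigma>0$, choose $N$ such that $b_n\le\sigma/2$ for $n\ge N$. For these $n$, (4.1) yields $D_{n+1}-\sigma\le(1-a_n/2)(D_n-\sigma)$, and hence

$$D_{n+1}-\sigma\le(D_N-\sigma)\prod_{k=N}^n\Big(1-\frac{a_k}2\Big).$$

The product tends to zero because $\sum a_k=\infty$. Thus $\limsup D_n\le\sigma$ for every $\sigma>0$, and so $D_n\to0$. $\square$

**Remark 4.1.** In [14, (4.33)], the projection inequality (2.2) is applied to $\mathscr S$, which presupposes that $\mathscr S$ is convex. The proof above uses only that $\mathscr S$ is closed.

**Remark 4.2.** Like [14, Theorem 4.1], the theorem concerns infinite runs. If the algorithm stops, then $w_n\in\mathscr S$, but $w_n$ need not be nearest to $u$, as the field $V=0$ shows. One may instead continue with $\widehat\eta_n:=\eta$ whenever $r(w_n)=0$. The proofs apply unchanged to this variant.

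**Remark 4.3.** Removing the curvature bound admits new manifolds on which (A4) is automatic. In dimension two, $H_n$ is either all of $\mathscr H$ or a closed side of a complete geodesic. A geodesic segment that left such a side and returned would meet the boundary twice, contradicting the uniqueness of geodesics. So (A4) holds on every Hadamard surface. An example not covered by [14] is $\mathbb R^2$ with the metric $ds^2+e^{2s^2}dt^2$, whose curvature is $-(2+4s^2)$.

## 5. Concluding Remarks

The convergence theorem of Yao, Jin and Zhao follows from the recursion (4.1) and a lower bound on the penalized distance $Q_n$. Inertia enters only through $d(w_n,x_n)=o(a_n)$, pseudomonotonicity only through $\mathscr S\subset H_n$, and the line search only through Lemma 4.1. No lower curvature bound is involved. We have kept the convexity of the sets $H_n$, which is used to define $v_n$ and to apply (2.3). Whether a suitable variant of the method converges without it is not addressed here.
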